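\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\begin{center}
{\large\bf Optimal automatic PCA for high-dimensional Gaussian data:\\ a sharp sample-size threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
Methods of sparse principal component analysis (PCA) are usually compared through consistency conditions or worst-case rates. We ask whether one tuning-free method can be as accurate, for each covariance matrix, as an oracle that knows this matrix up to the order of the variables. We consider $n$ Gaussian observations in dimension $d\to\infty$, with a known, fixed number $m<n/2$ of spikes and with unknown, heteroscedastic, correlated noise. We assume that the variances are at most $(n\log d)^2$, that the noise eigenvalues are at least $(n\log d)^{-2}$, and that the ratio of the $m$-th eigenvalue $\lambda_m$ to the largest noise eigenvalue $\kappa$ exceeds every power of $n\log d$. Neither sparsity nor a strongly spiked eigenvalue is required. We prove that a nonparametric maximum likelihood estimator of the principal subspace attains the mean squared sine risk of the oracle, up to $o(1)$, whenever $n$ stays a fixed factor below
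$$2\log(\lambda_m/\kappa)/\log(1+\gamma).$$
Here, $\gamma$ measures the correlated share of the noise. Every fixed $n>2m$ is covered. The constant $2$ is sharp. Above the threshold, we construct single-spike families on which the oracle is consistent, whereas every estimator is strongly inconsistent in the worst case.
\end{quotation}

\section{Introduction}

In high-dimension, low-sample-size (HDLSS) data, a sample principal component (PC) direction can be asymptotically orthogonal to its target. This is called strong inconsistency (Jung and Marron, 2009). Johnstone and Lu (2009) and Shen, Shen and Marron (2013) showed that thresholding restores consistency for sparse directions if the threshold is well chosen. Yata and Aoshima (2022) removed this choice. Their automatic sparse PCA (A-SPCA) rescales the sample direction by noise reduction and keeps its largest entries until their squares add up to one. They proved consistency for strongly spiked eigenvalues when $\log d=o(n)$, under a lower bound and a gap condition on the ordered loadings.

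Their work raises the question of how good an automatic method can be. A-SPCA treats the variables symmetrically, as do conventional, thresholded and $L_1$-regularized PCA. The strongest competitor with this symmetry is an oracle that is told the whole covariance matrix $\Sigma$ but receives the variables in random order. It knows the best threshold, the sizes of the loadings and the entire correlation structure of the noise, and it may use any amount of computation. We determine the sample size up to which this oracle can be matched.

Earlier optimality results use other benchmarks. Birnbaum et al.\ (2013), Cai, Ma and Wu (2013) and Vu and Lei (2013) obtained worst-case rates over sparsity classes. Zhong, Su and Fan (2022) developed empirical Bayes PCA for i.i.d.\ noise when $n$ and $d$ are comparable. In compound decision theory, the best symmetric rule is known to be close to the best coordinatewise rule for \emph{independent} coordinates (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024; Liang and Han, 2025). Jiang and Zhang (2009) showed that nonparametric maximum likelihood imitates the best coordinatewise rule. Han and Zhang (2026) obtained a bound of this kind for correlated Gaussian sequences, against the marginal Bayes rule, which ignores the correlation.

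Two difficulties remain. First, an oracle might use the correlation to recognize the variables. Second, a PC direction may involve only $d^\alpha$ variables with $\alpha$ small, so that an error of $o(d)$ in the total loss tells us nothing. We need a comparison under dependence whose error is small relative to the signal.

We obtain the following for Gaussian data under the variance bounds (A) and the eigenvalue condition (C) of Section 2. These conditions imply $n=d^{o(1)}$.
\begin{itemize}
\item[(I)] A tuning-free estimator does as well as the best rule that treats each variable separately and knows the true scores (Theorem \ref{t1}).
\item[(II)] If $\limsup n\log(1+\gamma)/\log(\lambda_m/\kappa)<2$, the oracle does no better. The estimator is then asymptotically optimal among all symmetric methods, for each $\Sigma$ (Theorem \ref{t2}).
\item[(III)] For all polynomial growth rates of $\lambda_1$ and $\kappa$ allowed by these conditions, and each fixed $\gamma>0$, no estimator has this property beyond the constant $2$ (Theorem \ref{t3}).
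\end{itemize}
The quantity $(n/2)\log(1+\gamma)$ is a Gaussian channel capacity. A similar quantity is compared with $\log d$ in database alignment (Dai, Cullina and Kiyavash, 2019; see also Jiao, Wu and Xu, 2025). Here it is compared with the logarithm of an eigenvalue ratio, which can be much smaller.

Section 2 gives the model and the benchmarks. Section 3 introduces the estimator, and Section 4 presents the threshold. Section 5 computes the optimal risk in a sparse example. The proofs are in the appendices.

\section{Preliminary}

\subsection{Spiked model and assumptions}

Let $X=(x_1,\dots,x_n)$ be a $d\times n$ data matrix with
\begin{equation}
x_i=Bz_i+e_i,\qquad z_i\sim N_m(0,I_m),\qquad e_i\sim N_d(0,\Psi), \label{model}
\end{equation}
where all the $z_i$ and $e_i$ are independent and $m$ is fixed and known. The covariance matrix $\Sigma=BB^T+\Psi$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $h_1,\dots,h_d$. Put
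$$\psi_s=\Psi_{ss},\qquad \psi_{\max}=\max_s\psi_s,\qquad \kappa=\lambda_{\max}(\Psi),\qquad L=n\log d.$$
Every positive definite $\Sigma$ has this form with $\kappa=\lambda_{m+1}$: take $(\lambda_j-\lambda_d)^{1/2}h_j$, $j\le m$, as the columns of $B$. Limits are taken as $d\to\infty$ along an arbitrary sequence of models, and $n$ may be fixed. We assume the following.
\begin{description}
\item[(A)] $\Sigma_{ss}\le L^2$ for all $s$, and $\Psi-\diag(c_1,\dots,c_d)$ is non-negative definite for some $c_s\ge L^{-2}$.
\item[(C)] $n>2m$ and $\log(\lambda_m/\kappa)/\log L\to\infty$.
\end{description}
The spikes need not be distinct. Condition (C) allows $\lambda_1^2/\tr(\Sigma^2)\to0$, which is the non-strongly spiked model of Aoshima and Yata (2018).

The number $c_s$ is the variance of a part of the noise that is specific to variable $s$. We measure the remaining part by
$$\gamma=\psi_{\max}\max_s\Big(\frac1{c_s}-\frac1{\psi_s}\Big),\qquad \cI=\frac n2\log(1+\gamma).$$
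One may always take $c_s=\lambda_{\min}(\Psi)$, which gives $1+\gamma=\psi_{\max}/\lambda_{\min}(\Psi)$. For diagonal $\Psi$, one may take $\gamma=0$. Our condition on the sample size is
\begin{description}
\item[($\star$)] $\displaystyle\limsup_{d\to\infty}\frac{n\log(1+\gamma)}{\log(\lambda_m/\kappa)}<2$.
\end{description}
Since $\gamma\le L^4$, (A) and (C) imply ($\star$) when $n$ is fixed.

\subsection{Two benchmarks}

For a unit vector $h$ and a subspace $V$ with orthogonal projector $P_V$, let
$$\cL(h,V)=\|h-P_Vh\|^2=\sin^2\mathrm{Angle}(h,V).$$
An \emph{estimator} is a measurable map from data matrices to subspaces of $\R^d$ of dimension at most $m$. For $m=1$, it estimates the first PC direction. Let $\Pi$ be a uniformly distributed $d\times d$ permutation matrix, independent of everything else. The \emph{oracle risk} is
$$R_j=\inf_V\E\,\cL\{\Pi h_j,V(\Pi X)\},\qquad j=1,\dots,m.$$
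The infimum is over all estimators and is taken separately for each $\Sigma$ and $j$. Call $V$ \emph{symmetric} if $V(\Pi X)=\Pi V(X)$ for every permutation. The ordinary risk $\E\,\cL\{h_j,V(X)\}$ of a symmetric estimator is at least $R_j$, however it has been tuned to $\Sigma$.

The second benchmark is explicit. Let $Z=(z_1,\dots,z_n)^T$, and let $x_{(s)}\in\R^n$ and $b_s\in\R^m$ be the $s$-th rows of $X$ and $B$. Write $\varphi_{\theta,\psi}$ for the density of $N_n(\theta,\psi I_n)$. Given $Z$, the row $x_{(s)}$ has density $q_s=\varphi_{\theta_s,\psi_s}$ with $\theta_s=Zb_s$. For $a\in\R^d$, define $a^*\in\R^d$ by
$$a^*_s=\frac{\sum_{s'}a_{s'}q_{s'}(x_{(s)})}{\sum_{s'}q_{s'}(x_{(s)})}.$$
This is the posterior mean of $a_s$ when $s$ is uniform and only $Z$ and $x_{(s)}$ are observed. It therefore has the least mean squared error among rules that apply one function to every row, and
\begin{equation}
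\E\,a^Ta^*=\E\|a^*\|^2=\|a\|^2-\E\|a-a^*\|^2. \label{pyth}
\end{equation}
The same identities hold conditionally on $Z$. The \emph{row-wise risk} is
$$r_j=\E\|h_j-h_j^*\|^2\in[0,1].$$

Put $w_j=B^Th_j/\lambda_j$ and $\bar h_j=Bw_j=h_j-\Psi h_j/\lambda_j$. Under (A), for $j\le m$,
\begin{equation}
\|\bar h_j-h_j\|\le\kappa/\lambda_m,\qquad \|w_j\|^2\le1/\lambda_j,\qquad \|\bar h_j\|_\infty^2\le L^2/\lambda_m. \label{hbar}
\end{equation}
Finally, let $\mathcal Z$ be the event that all singular values of $Z$ lie in $[L^{-1},L]$. Then $\PP(\mathcal Z)\to1$, and $\|\theta_s\|\le L^2$ for all $s$ on $\mathcal Z$.

\section{Automatic PCA methodology by mixture likelihood}

\subsection{The estimator}

For an $m$-dimensional subspace $U\subset\R^n$, let $\cG(U)$ be the set of probability measures on
$$\{\theta\in U:\|\theta\|\le L^2\}\times[L^{-2},L^2],$$
and let $\cG=\bigcup_U\cG(U)$. For $G\in\cG$, define
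$$f_G=\int\varphi_{\theta,\psi}\,dG,\qquad \mu_G=\frac1{f_G}\int\theta\,\varphi_{\theta,\psi}\,dG,\qquad \ell(G)=\sum_{s=1}^d\log f_G(x_{(s)}).$$
Thus $\ell$ is the mixture log-likelihood of Kiefer and Wolfowitz (1956), computed as if the variables were independent. Location--scale mixtures of this type were used for panel data by Gu and Koenker (2017).

\medskip\noindent{\bf [Automatic mixture PCA]}
\begin{description}
\item[(Step 1)] Find a maximizer $\hat G$ of $\ell$ over $\cG$.
\item[(Step 2)] Form the $d\times n$ matrix $M_{\hat G}$ whose $s$-th row is $\mu_{\hat G}(x_{(s)})^T$. Its rank is at most $m$.
\item[(Step 3)] Let $\hat V$ be the column space of $M_{\hat G}$.
\end{description}
A maximizer exists by weak compactness. We select it as a measurable function of the unordered rows, so that $\hat V$ is symmetric. The inputs are $X$ and $m$ only.

Step 1 includes a non-convex search over $U$. A simpler version uses the span $\hat U$ of the first $m$ eigenvectors of the dual covariance matrix $X^TX/n$. Maximizing $\ell$ over $\cG(\hat U)$ is a convex problem. We denote the resulting estimator by $\tilde V$. For $m=1$, it transforms each entry of the sample PC direction by a learned function of that entry and of the residual sum of squares of the same variable. This function takes the place of the threshold in A-SPCA.

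\subsection{Accuracy}

From now on, $C$ denotes constants that depend only on $m$, and $d$ is sufficiently large. Let $G_0$ and $G_U$ be the empirical distributions of $(\theta_s,\psi_s)$ and $(P_U\theta_s,\psi_s)$, respectively. Put $\delta(U)=\sum_s\|\theta_s-P_U\theta_s\|^2$.

\begin{proposition}\label{p1}
Assume (A) and $n>2m$, and condition on $Z\in\mathcal Z$. With probability at least $1-C/d$,
$$\|M_G-M_{G_0}\|_F^2\le L^C\{\kappa+\delta(U)\}$$
for all $U$ and all $G\in\cG$ such that $\ell(G)\ge\ell(G_U)-1$.
\end{proposition}

\begin{theorem}\label{t1}
Assume (A) and (C). Then $\E\,\cL(h_j,\hat V)\le r_j+o(1)$ for $j=1,\dots,m$. The same holds for $\tilde V$ if, in addition,
\begin{equation}
\log\{\lambda_m^2/\tr(\Psi^2)\}/\log L\to\infty. \label{sse}
\end{equation}
\end{theorem}

Condition (\ref{sse}) is a strongly spiked condition with a margin. It is needed only for the convex version.

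\begin{remark}
If also $n\to\infty$, then
$$r_j\le C\sum_s\min\{h_{j(s)}^2,\ \psi_{\max}\log d/(n\lambda_j)\}+o(1),$$
where $h_{j(s)}$ is the $s$-th entry of $h_j$. Indeed, given $Z$ with $Z^TZ\succeq(n/2)I_m$, the variable $w_j^T(Z^TZ)^{-1}Z^Tx_{(s)}$ is normal with mean $\bar h_{j(s)}$ and variance at most $\sigma^2=2\psi_{\max}/(n\lambda_j)$. Soft thresholding at $\sigma(2\log d)^{1/2}$ has risk at most $\sigma^2/d+\min\{\bar h_{j(s)}^2,\sigma^2(1+2\log d)\}$ (Donoho and Johnstone, 1994). Now use (\ref{hbar}). In particular, $r_j\to0$ if $\psi_{\max}=O(1)$, $\log d=o(n)$, and $O(\lambda_j)$ entries carry almost all of $h_j$. These three properties hold under the conditions of Yata and Aoshima (2022).
\end{remark}

\section{Optimality and the sample-size threshold}

\subsection{Below the threshold}

The next proposition is the main step. It bounds how much of the row-wise error $a-a^*$ can be predicted from all the shuffled data.

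\begin{proposition}\label{p2}
Assume (A) and $n>2m$, and condition on $Z\in\mathcal Z$. Let $a\in\R^d$ and $1\le t\le\log d$. For every measurable map $\phi$ into the unit ball of $\R^d$, which may depend on the model and on $Z$,
$$\E\{\phi(\Pi X)^T\Pi(a-a^*)\}^2\le L^C\Big\{e^{-t}\|a\|^2+\kappa\,e^{\cI+5\sqrt{\cI t}+10t}\|a\|_\infty^2\Big\}.$$
\end{proposition}

The dimension enters only through $L$. This is what permits very sparse directions.

\begin{theorem}\label{t2}
Assume (A), (C) and ($\star$). Then, for $j=1,\dots,m$,
$$\E\,\cL(h_j,\hat V)=R_j+o(1)=r_j+o(1).$$
The same holds for $\tilde V$ under (\ref{sse}).
\end{theorem}

Under these conditions, no symmetric method improves asymptotically on $\hat V$ for any sequence of covariance matrices. In particular, $\hat V$ is consistent whenever some symmetric method is consistent with some choice of tuning parameters.

\begin{remark}
The proofs of Theorems \ref{t1} and \ref{t2} use the distribution of the scores only through $\PP(\mathcal Z)\to1$. An unknown mean can be removed by an orthogonal transformation of the observations, which replaces $n$ by $n-1$.
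\end{remark}

\subsection{Above the threshold}

\begin{theorem}\label{t3}
Let $m=1$. Fix $0\le\alpha_0<\alpha\le1$ and $\gamma_0>0$. Suppose that $n=d^{o(1)}$ and
$$\liminf_{d\to\infty}\frac{n\log(1+\gamma_0)}{(\alpha-\alpha_0)\log d}>2.$$
Then there are families $\mathcal F_d$ of models (\ref{model}) on which (A), (C) and
$$\lambda_1=d^{\alpha+o(1)},\qquad\kappa=d^{\alpha_0+o(1)},\qquad\gamma=\gamma_0+o(1)$$
hold uniformly, and for which
$$\sup_{\mathcal F_d}R_1\to0\qquad\mbox{and}\qquad\inf_V\sup_{\mathcal F_d}\E\,\cL\{h_1,V(X)\}\to1.$$
The infimum is over all estimators, symmetric or not.
\end{theorem}

Hence, for each pair of exponents, the smallest attainable worst-case excess over $R_1$ jumps from $0$ to $1$ at $n=2\log(\lambda_1/\kappa)/\log(1+\gamma)$.

\section{Example: A sparse PC direction}

Let $m=1$, and fix $\alpha\in(0,1)$ and $\tau>0$. Suppose that $(b_s,\psi_s)=(b,\tau)$ for $\lceil d^\alpha\rceil$ variables and $(b_s,\psi_s)=(0,1)$ for the others. The noise correlations are arbitrary, subject to the assumptions below.

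\begin{corollary}\label{c1}
Assume (A), (C) and ($\star$), and let $c\in(0,\infty)$.
\begin{itemize}
\item[(i)] Let $b\neq0$ be fixed and $n/\log d\to c$. Then $R_1$ and $\E\,\cL(h_1,\hat V)$ tend to $0$ if $c(b^2+\tau-1-\log\tau)>2(1-\alpha)$. They tend to $1$ under the reverse strict inequality.
\item[(ii)] Let $n\ge3$ be fixed and $b^2/\log d\to c$. Then both tend to $\PP\{c\chi_n^2<2(1-\alpha)\}$.
\end{itemize}
\end{corollary}

In this example, (i) replaces the requirement $\log d=o(n)$ by an exact constant. Nothing changes at $\alpha=1/2$, the boundary of the strongly spiked model for uncorrelated noise. The term $\tau-1-\log\tau$ is the information in the residual variances, which the estimator uses without being told $\tau$.

\section{Conclusion}

Under (A) and (C), a single automatic method is asymptotically optimal among symmetric methods for each covariance matrix, up to a sharp sample size. Below that size, knowledge of the noise correlation gives a symmetric method no asymptotic advantage. Above it, no estimator can keep up with the oracle on all models. The results concern Gaussian noise, a known $m$, $n=d^{o(1)}$, and additive errors of $o(1)$ in the risk. We do not give an efficient algorithm for the case in which (\ref{sse}) fails.

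\appendix
\section{Proofs for Section 3}

We use Theorem 1(i) of Chen, Dafnis and Paouris (2015), a Gaussian Brascamp--Lieb inequality, in the following form. Let $\xi_1,\dots,\xi_d$ be the rows of a matrix with i.i.d.\ $N_d(0,\Phi)$ columns, where $\Phi\preceq K\diag(\Phi)$. Then, for non-negative measurable $F_s$,
\begin{equation}
\E\prod_sF_s(\xi_s)\le\prod_s\{\E F_s(\xi_s)^K\}^{1/K}. \label{bl}
\end{equation}
Taking $F_s=e^{\epsilon g_s}$ with bounded $g_s$ and letting $\epsilon\to0$ gives
\begin{equation}
\Var\sum_sg_s(\xi_s)\le K\sum_s\Var\,g_s(\xi_s). \label{var}
\end{equation}
Throughout, $K=2\kappa L^8$. By (A), $\kappa\ge L^{-2}$ and $\Psi\preceq K\diag(\Psi)$.

Write $f_0=f_{G_0}=d^{-1}\sum_sq_s$ and $\mu_0=\mu_{G_0}$. Inequality (\ref{bl}), the arithmetic--geometric mean inequality and Markov's inequality give, for $F>0$ and $v>0$,
\begin{equation}
\PP\Big\{\sum_s\log F(x_{(s)})>d\log\int Ff_0+Kv\ \Big|\ Z\Big\}\le e^{-v}. \label{dev}
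\end{equation}
Put $H^2(G)=\int(\sqrt{f_G}-\sqrt{f_0})^2$ and $\mathbb B=\{x\in\R^n:\|x\|\le L^3\}$. Gaussian tails give $\int_{\mathbb B^c}\|x\|^4f_G\le d^{-2}$ for $G\in\cG$.

We pass from likelihood to Hellinger distance and then to posterior means, as do Jiang and Zhang (2009) and, under correlation, Han and Zhang (2026). The two lemmas below handle the unknown variances and the unknown subspace.

\begin{lemma}\label{l1}
There is a set $\mathcal N\subset\cG$ with $\log|\mathcal N|\le L^C$ such that each $G\in\cG$ has a $G'\in\mathcal N$ with $|\log f_G-\log f_{G'}|+\|\mu_G-\mu_{G'}\|\le1/d$ on $\mathbb B$.
\end{lemma}

\begin{proof}
Every admissible kernel satisfies $|\log\varphi_{\theta,\psi}|\le L^9$ on $\mathbb B$. It therefore suffices to cover the class of functions $(f_G,f_G\mu_G)$ within $\epsilon=e^{-L^{10}}$ in the supremum norm on $\mathbb B$.

Changing an orthonormal basis of $U$ by $e^{-L^{11}}$ changes these functions by $o(\epsilon)$. Thus $\exp(L^C)$ subspaces suffice. For fixed $U$, the exponent $-\|x-\theta\|^2/(2\psi)$ is affine in the $m+1$ variables $(P_Ux,\|x\|^2)$ and is bounded by $L^9$. Expand the exponential to degree $k=\lceil L^{11}\rceil$. The class then lies within $o(\epsilon)$ of a linear space of dimension at most $(n+1)(k+1)^{m+1}$, and it is bounded by $1/\epsilon$. The volume bound for covering a ball completes the proof. The centers can be moved into the class by doubling the radius.
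\end{proof}

\begin{lemma}\label{l2}
If $n>2m$ and $G,G_0\in\cG$, then $\int\|\mu_G-\mu_0\|^2f_0\le L^C\{H^2(G)+1/d\}$.
\end{lemma}

\begin{proof}
Choose a $2m$-dimensional subspace that carries $\theta$ under both measures. Let $y$ be the projection of $x$ on it, and let $u=\|x-y\|^2$. All kernels are functions of $(y,u)$, and
$$\int_u^\infty\varphi_{\theta,\psi}\,du'=2\psi\varphi_{\theta,\psi},\qquad\int_u^\infty\nabla_y\varphi_{\theta,\psi}\,du'=2(\theta-y)\varphi_{\theta,\psi}.$$
Put $F=f_G+f_0$ and $D=f_G-f_0$. The second identity gives
$$F(\mu_G-\mu_0)=\int_u^\infty\nabla_yD\,du'-D(\mu_G+\mu_0-2y).$$
The first identity and the Cauchy--Schwarz inequality give
$$\Big\|\int_u^\infty\nabla_yD\,du'\Big\|^2\le2L^2F\int_u^\infty\frac{\|\nabla_yD\|^2}F\,du'.$$
Lebesgue measure is proportional to $u^{(n-2m)/2-1}du\,dy$. Hence, by Fubini's theorem,
\begin{equation}
\int F\|\mu_G-\mu_0\|^2\le8L^2\int\|x\|^2\frac{\|\nabla D\|^2}F+8\int(L^2+\|x\|)^2\frac{D^2}F. \label{hardy}
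\end{equation}
Outside $\mathbb B$, we have $|D|\le F$ and $\|\nabla D\|\le2L^2\|x\|F$, so that this region contributes at most $L^C/d$. Also, $\int D^2/F\le2H^2(G)$. It remains to bound $\int_{\mathbb B}\|\nabla D\|^2/F$.

Let $\epsilon=L^{-6}$. Consider a segment $\{x_0+ve:|v|\le\epsilon\}$ that meets $\mathbb B$, where $e$ is a coordinate vector. For complex $|v|\le4\epsilon$, each ratio $\varphi_{\theta,\psi}(x_0+ve)/\varphi_{\theta,\psi}(x_0)$ is the exponential of a number of modulus at most one. Thus $F$ is within a constant factor of $F(x_0)$ on the segment, and $|D|\le3F(x_0)$ on the disc. By Cauchy's estimates, the Taylor polynomial $P$ of $D$ of degree $k=\lceil\log d\rceil$ satisfies
$$|D-P|+\epsilon|D'-P'|\le C2^{-k}F(x_0)$$
on the segment. The $L^2$ Markov inequality (Hille, Szeg\H{o} and Tamarkin, 1937) states that $\epsilon\|P'\|_2\le Ck^2\|P\|_2$ there. Since $4^{-k}\le1/d$, the integrals over the segment satisfy
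$$\int|D'|^2/F\le L^C\int(D^2/F+F/d).$$
Sum over disjoint segments, integrate over parallel lines, and sum over the $n$ directions. This gives $\int_{\mathbb B}\|\nabla D\|^2/F\le L^C\{H^2(G)+1/d\}$, and (\ref{hardy}) yields the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Let $\mathcal U$ be a net of subspaces with mesh $d^{-1}L^{-10}$ in the operator norm of projectors and with $\log|\mathcal U|\le L^C$. Put $v=\log(d|\mathcal N||\mathcal U|)$ and $\epsilon=L^{-6}$. The function $(f,g)\mapsto f^{1+\epsilon}g^{-\epsilon}$ is jointly convex, so
$$\int f_0^{1+\epsilon}f_{G_U}^{-\epsilon}\le\frac1d\sum_s\exp\Big\{\frac{\epsilon(1+\epsilon)\|\theta_s-P_U\theta_s\|^2}{2\psi_s}\Big\}\le1+\frac{2\epsilon L^2\delta(U)}d.$$
Here we used $e^x\le1+2x$ on $[0,1]$. Apply (\ref{dev}) to the functions
$$(f_0/f_{G_{U'}})^\epsilon,\qquad(f_{G'}/f_0)^{1/2},\qquad\exp\{\|\mu_{G'}-\mu_0\|^2/(4L^4)\}.$$
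With probability at least $1-C/d$, all rows lie in $\mathbb B$ and, for all $U'\in\mathcal U$ and $G'\in\mathcal N$,
\begin{align*}
\ell(G_0)-\ell(G_{U'})&\le2L^2\delta(U')+L^6Kv,\\
\ell(G')-\ell(G_0)&\le-dH^2(G')+2Kv,\\
\|M_{G'}-M_{G_0}\|_F^2&\le2d\int\|\mu_{G'}-\mu_0\|^2f_0+4L^4Kv.
\end{align*}
Given $U$ and $G$ as in the statement, take their approximants $U'$ and $G'$. Then $\delta(U')\le\delta(U)+1$ and $\ell(G')\ge\ell(G_{U'})-3$. The first two inequalities give $dH^2(G')\le L^C\{\kappa+\delta(U)\}$. The third inequality, Lemma \ref{l2} and $\|M_G-M_{G'}\|_F^2\le1/d$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Since $\theta_s=Zb_s$, we have $\bar h_j^*=M_{G_0}Z(Z^TZ)^{-1}w_j$. On $\mathcal Z$, the distance from $\bar h_j^*$ to the column space $V$ of $M_G$ is therefore at most $L\lambda_m^{-1/2}\|M_G-M_{G_0}\|_F$. Suppose that this is $o_P(1)$. Then
$$\cL(h_j,V)^{1/2}\le\min\{1,\|h_j-\bar h_j^*\|+o_P(1)\},$$
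and (\ref{pyth}) and (\ref{hbar}) give $\E\,\cL(h_j,V)\le r_j+o(1)$.

For $\hat V$, apply Proposition \ref{p1} with $U$ the column space of $Z$. Then $\delta(U)=0$, and $L^C\kappa/\lambda_m\to0$ by (C).

For $\tilde V$, apply it with $U=\hat U$. Let $A$ be the projector on the column space of $B$, let $X_0=(e_1,\dots,e_n)$, and put $Y=AX=BZ^T+AX_0$. Then
$$X^TX=Y^TY+\tr\{(I_d-A)\Psi\}I_n+D,\qquad\E\|D\|_F^2\le n(n+1)\tr(\Psi^2).$$
Let $P$ be a projector of rank $m$ with $YP=Y$. Since $\tr(X^TXP_{\hat U})\ge\tr(X^TXP)$,
$$\|Y(I_n-P_{\hat U})\|_F^2\le\tr\{D(P_{\hat U}-P)\}\le(2m)^{1/2}\|D\|_F.$$
Moreover, $\E\|AX_0\|_F^2\le nm\kappa$ and $\kappa^2\le\tr(\Psi^2)$. Hence $\delta(\hat U)=O_P\{n\,\tr(\Psi^2)^{1/2}\}$, and (\ref{sse}) gives the required bound.
\end{proof}

\section{Proofs for Sections 4 and 5}

\begin{proof}[Proof of Proposition \ref{p2}]
We first treat the indicator of a set $S$. We retain a random set of rows in such a way that rows from $S$ and rows from its complement have the same intensity. We then show that the origins of the retained rows are nearly unpredictable, even when all other rows are identified.

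\medskip\noindent\emph{Step 1: Setup.}
Replace each $1/c_s$ by $1/c_s+L^{-4}$. This increases $\cI$ by at most one, keeps $c_s\ge L^{-2}/2$, and ensures that $\tau_s=\psi_s-c_s\ge L^{-8}/2$. It suffices to prove the bound for the new $\cI$ with $5t$ in place of $10t$.

Write $x_{(s)}=\theta_s+\xi_s+c_s^{1/2}g_s$. Here the $g_s$ are independent standard normal vectors, and the $\xi_s$ are the rows of an independent matrix $\xi$ with i.i.d.\ $N_d\{0,\Psi-\diag(c_s)\}$ columns. Inequality (\ref{var}) applies to $\xi$. Given $\xi$, the rows of $X$ are independent, with densities $p_s=\varphi_{\theta_s+\xi_s,c_s}$.

Let $a$ be the indicator of $S$. If $S$ or its complement is empty, then $a=a^*$, so assume otherwise. Put $\pi=\sum_{s\in S}q_s/\sum_sq_s$, and let
$$(\varepsilon_s,A_s)=(1,1-\pi)\ \mbox{ for }s\in S,\qquad(\varepsilon_s,A_s)=(-1,\pi)\ \mbox{ for }s\notin S.$$
With $\phi_s$ the $s$-th entry of $\Pi^T\phi(\Pi X)$,
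\begin{equation}
\phi(\Pi X)^T\Pi(a-a^*)=\sum_s\phi_s\varepsilon_sA_s(x_{(s)}). \label{target}
\end{equation}
The two groups are balanced:
\begin{equation}
\sum_{s\in S}q_sA_s=\sum_{s\notin S}q_sA_s=N\nu, \label{bal}
\end{equation}
where $\nu$ is a probability density and $0<N\le|S|$. Put $\bar A_s=\int p_sA_s$, which is a function of $\xi_s$.

\medskip\noindent\emph{Step 2: A density bound.}
Let $\Gamma=L^C\exp(\cI+5\sqrt{\cI t}+5t)$ with $C$ large, and let
$$\mathcal B_s=\{x:p_s(x)A_s(x)>\Gamma\bar A_s\nu(x)\}.$$
We claim that
\begin{equation}
\Delta:=\sum_s\E\int_{\mathcal B_s}p_sA_s\le C|S|e^{-t}. \label{bad}
\end{equation}
Consider the measure $\PP(d\xi_s)p_s(x)A_s(x)\,dx$ on triples $(s,\xi_s,x)$. Its total mass is $2N$, and its $x$-marginal is $2N\nu\le2\sum_{s\in S}q_s$. Call a set \emph{negligible} if its mass is at most $C|S|e^{-t}$. The weight $A_s$ depends only on $x$. Therefore, under this measure,
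\begin{equation}
\xi_s\mid(s,x)\ \sim\ N_n\{(\tau_s/\psi_s)(x-\theta_s),\ (\tau_sc_s/\psi_s)I_n\}. \label{post}
\end{equation}

Let $U$ be the column space of $Z$, and put $p=n-m$. Write $x=y+\rho\omega$ with $y\in U$, $\rho\ge0$ and $\omega$ a unit vector in $U^\perp$. The functions $q_s$, $A_s$ and $\nu$ depend only on $(y,\rho)$. Consequently,
\begin{equation}
\frac{p_sA_s}{\bar A_s\nu}=\frac{\tilde p_s(y,\rho)}{\tilde\nu(y,\rho)}\,\Lambda_s(\omega). \label{factor}
\end{equation}
Here $\tilde p_s$ and $\tilde\nu$ are the densities of $(y,\rho)$ under $p_sA_s/\bar A_s$ and $\nu$. The factor $\Lambda_s(\omega)\propto\exp(\rho\omega^T\xi_s/c_s)$ is the conditional density of $\omega$ relative to the uniform distribution $d\omega$.

We use the bounds of Laurent and Massart (2000): each of the events $\chi_p^2>p+2\sqrt{pt}+2t$ and $\chi_p^2<p-2\sqrt{pt}$ has probability at most $e^{-t}$. By the bound on the $x$-marginal and (\ref{post}), outside a negligible set,
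\begin{equation}
\|y\|\le L^3,\qquad\rho^2\le\psi_{\max}(p+2\sqrt{pt}+2t),\qquad\|\xi_s\|\le3L^3. \label{region}
\end{equation}
The corresponding region of $(y,\rho)\in\R^{m+1}$ has volume at most $L^C$. Hence $\tilde\nu\ge L^{-C}e^{-t}$ outside a further negligible set.

Next, $\tilde p_s(y,\rho)$ is proportional to $\rho^{p-1}\int(p_sA_s)(y+\rho\omega)\,d\omega$. When $\|\xi_s\|\le3L^3$, both $\log p_s$ and $\log A_s$ are $L^C$-Lipschitz on $\{\|x\|\le3L^3\}$. Thus $\tilde p_s$ falls by at most a factor of two when $y$ moves by at most $L^{-C}$ and $\rho$ increases by at most $L^{-C}$. Since $\tilde p_s$ integrates to one, $\tilde p_s\le L^C$ on (\ref{region}).

It remains to bound $\Lambda_s$. Put
$$\zeta=(\tau_sc_s/\psi_s)^{-1/2}P_{U^\perp}\xi_s,\qquad\eta=\rho(1/c_s-1/\psi_s)^{1/2}.$$
By (\ref{post}), $\zeta=\eta\omega+g$, where $g$ is standard normal in $U^\perp$ given $(s,x)$. Let $\varphi$ be its density. Since $\eta\omega^T\zeta=\rho\omega^T\xi_s/c_s$,
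$$\Lambda_s(\omega)=\varphi(\zeta-\eta\omega)/\bar\varphi(\zeta),\qquad\bar\varphi(\zeta)=\int\varphi(\zeta-\eta\omega')\,d\omega'.$$
Given $(s,y,\rho)$, the direction $\omega$ is uniform, so $\zeta$ has density $\bar\varphi$. Let $\varphi_\gamma$ be the density of $N_p\{0,(1+\gamma)I_p\}$. By Markov's inequality, $\varphi_\gamma(\zeta)\le e^t\bar\varphi(\zeta)$ outside a negligible set. Furthermore,
$$\log\frac{\varphi(g)}{\varphi_\gamma(\zeta)}=\frac p2\log(1+\gamma)+\frac{\eta^2-\gamma\|g\|^2+2\eta\omega^Tg}{2(1+\gamma)}.$$
Outside a negligible set, we have $\eta^2\le\gamma(p+2\sqrt{pt}+2t)$, $\|g\|^2\ge p-2\sqrt{pt}$ and $\omega^Tg\le\sqrt{2t}$. Put $\bar\gamma=\gamma/(1+\gamma)$, so that $\bar\gamma\le1$ and $\bar\gamma p\le2\cI$. The last display is then at most
$$\cI+\bar\gamma(2\sqrt{pt}+t)+\sqrt{\bar\gamma}\,(\sqrt{2pt}+2t)\le\cI+5\sqrt{\cI t}+3t.$$
Inserting these bounds in (\ref{factor}) proves (\ref{bad}).

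\medskip\noindent\emph{Step 3: Thinning.}
Let $A_s'=A_s1_{\mathcal B_s^c}$ if $\int_{\mathcal B_s}p_sA_s\le\bar A_s/2$, and let $A_s'=0$ otherwise. Put $\bar A_s'=\int p_sA_s'$. Then
\begin{equation}
\sum_s\E\int p_s(A_s-A_s')\le2\Delta,\qquad p_s':=\frac{p_sA_s'}{\bar A_s'}\le2\Gamma\nu\quad\mbox{if }\bar A_s'>0. \label{trunc}
\end{equation}
Since $\sum_s\phi_s^2\le1$ and $0\le A_s-A_s'\le1$, replacing $A_s$ by $A_s'$ in (\ref{target}) causes an error of mean square at most $2\Delta$.

Given $(\xi,X,\Pi)$, retain each $s$ independently with probability $A_s'(x_{(s)})$. Let $J$ be the retained set, and put $k=|J|$ and $T=\sum_{s\in J}\phi_s\varepsilon_s$. By Jensen's inequality, the mean square of (\ref{target}) is at most $4\Delta+2\E T^2$. We shall prove that
\begin{equation}
\E T^2\le C(\Delta+K\Gamma\log d). \label{T}
\end{equation}
Note that $T^2\le k$ and $2N-2\Delta\le\E k\le2N$. Thus (\ref{T}) is immediate if $\Delta>N/2$. We assume $\Delta\le N/2$.

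\medskip\noindent\emph{Step 4: Entropy of the retained rows.}
Let $\mathcal H$ be generated by $\xi$, $J$, and the values and positions under $\Pi$ of all rows outside $J$. On $\{\pm1\}\times\R^n$, let $Q_s$ be the law of $(\varepsilon_s,x)$ with $x\sim p_s'$. Let $Q$ be the law of a fair sign and an independent $x\sim\nu$. Put $u_s=dQ_s/dQ-1$, and put $u_s=0$ if $\bar A_s'=0$. By (\ref{trunc}), $dQ_s/dQ\le4\Gamma$. Hence $\|u_s\|_Q^2\le4\Gamma$ in the norm of $L^2(Q)$.

Given $\mathcal H$ with $k\ge1$, the remaining $k$ positions hold independent draws from $Q_s$, $s\in J$, in uniformly random order. Call their joint law $P$. The coefficients of the signs in $T$ are functions of the shuffled rows alone. Under $Q^{\otimes k}$, the variable $T$ is therefore sub-Gaussian with variance factor one, so the mean of $e^{T^2/4}$ is at most $\sqrt2$. The variational formula for the Kullback--Leibler divergence gives
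$$\E(T^2\mid\mathcal H)\le4\,\mathrm{KL}(P\|Q^{\otimes k})+2.$$

We apply the chain rule, revealing at each position also the indices used before it. By convexity, this can only increase the divergence. The argument combines the random ordering of Radhakrishnan (1997) with the soft-covering idea of Wyner (1975). When $i$ positions remain, the unused indices form a uniform $i$-subset $J_i$ of $J$, and the next pair has law $i^{-1}\sum_{s\in J_i}Q_s$. Put $Y=\sum_{s\in J}u_s$. Using $\mathrm{KL}\le\chi^2$ and the variance bound for sampling without replacement, we obtain
\begin{equation}
\mathrm{KL}(P\|Q^{\otimes k})\le\sum_{i=1}^k\E\Big(\Big\|\frac1i\sum_{s\in J_i}u_s\Big\|_Q^2\ \Big|\ \mathcal H\Big)\le\frac{\|Y\|_Q^2}k+4\Gamma(1+\log d). \label{kl}
\end{equation}

We now average over $\mathcal H$. Since $\E p_s=q_s$, (\ref{bal}) and (\ref{trunc}) give
$$\E\sum_{s\in J}\frac{dQ_s}{dQ}=2N(1-\beta)$$
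for a function $0\le\beta\le1$ with $\int\beta\,dQ\le\Delta/N$. Hence $\E Y=-2N(\beta-\int\beta\,dQ)$ and $\|\E Y\|_Q^2\le4N\Delta$.

Given $\xi$, the terms $1\{s\in J\}u_s$ are independent. Their conditional means $\bar A_s'u_s$ depend only on $\xi_s$. Applying (\ref{var}) pointwise and integrating with respect to $Q$ yields
$$\E\|Y-\E Y\|_Q^2\le(1+K)\,4\Gamma\,\E k\le16K\Gamma N.$$
In the same way, $\Var\,k\le4KN$. Since $\E k\ge N$, we have $\PP(k<N/2)\le16K/N$. This event contributes at most $8K$ to $\E T^2$, because $T^2\le k$. On its complement, use (\ref{kl}) and $\E\|Y\|_Q^2\le4N\Delta+16K\Gamma N$. This proves (\ref{T}). By (\ref{bad}), the mean square of (\ref{target}) is at most
\begin{equation}
C(|S|e^{-t}+K\Gamma\log d). \label{set}
\end{equation}

\medskip\noindent\emph{Step 5: General vectors.}
The map $a\mapsto a^*$ is linear, so we may assume $a\ge0$. Write $a=\int_0^{\|a\|_\infty}1_{S_v}\,dv$ with $S_v=\{s:a_s>v\}$. Since $|S_v|\le\min(d,\|a\|^2/v^2)$,
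$$\int_0^{\|a\|_\infty}|S_v|^{1/2}\,dv\le\|a\|(1+\log d).$$
Minkowski's inequality and (\ref{set}) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By ($\star$), $\cI\le(1-\epsilon)\log(\lambda_m/\kappa)$ eventually, for some $\epsilon\in(0,1)$. Choose $\eta>0$ with $5\sqrt\eta+10\eta\le\epsilon/2$, and put $t=\eta\log(\lambda_m/\kappa)$. Since $\lambda_m/\kappa\le dL^4$, (C) implies that $1\le t\le\log d$ eventually.

Let $V$ be any estimator, and let $P$ be the projector on $V(\Pi X)$. Apply Proposition \ref{p2} with $a=\bar h_j$ to each vector of a measurable orthonormal basis of this subspace. By (\ref{hbar}) and (C),
$$\E\{\|P\Pi(\bar h_j-\bar h_j^*)\|^21_{\mathcal Z}\}\le L^C\{(\kappa/\lambda_m)^\eta+(\kappa/\lambda_m)^{\epsilon/2}\}\to0,$$
uniformly in $V$. Also,
$$\|P\Pi h_j\|\le\|h_j^*\|+\|P\Pi(\bar h_j-\bar h_j^*)\|+\|h_j-\bar h_j\|+\|(h_j-\bar h_j)^*\|.$$
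From (\ref{pyth}), (\ref{hbar}) and $\PP(\mathcal Z)\to1$, we obtain $\E\|P\Pi h_j\|^2\le1-r_j+o(1)$. Thus $R_j\ge r_j-o(1)$. Both $\hat V$ and $\tilde V$ are symmetric, so their risks are at least $R_j$. Theorem \ref{t1} gives the reverse inequalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
\emph{Step 1: A random model.}
Put $k=\lfloor d^{\alpha-\alpha_0}\rfloor$, $l=\lfloor d^{\alpha_0}\rfloor$ and $q=\lceil k/L^2\rceil$. Note that $n\to\infty$, $L=d^{o(1)}$ and $q=d^{\alpha-\alpha_0+o(1)}$. Divide the first $kl$ variables into $k$ blocks of size $l$. For each block $i$, draw independently a fair sign $\varepsilon_i$ and $v_i\sim N_q(0,\gamma_0I_q/q)$. Given these parameters, let
$$x_{(s)}=\varepsilon_iz/L+Wv_i+g_s\ \mbox{ for $s$ in block $i$},\qquad x_{(s)}=g_s/L\ \mbox{ for }s>kl,$$
where $z,g_s\in\R^n$ and $W\in\R^{n\times q}$ have independent standard normal entries. This is a model (\ref{model}) with $\|B\|^2=kl/L^2$. Take $c_s=1$ in the blocks and $c_s=L^{-2}$ elsewhere.

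With prior probability tending to one, $\max_i|\|v_i\|^2-\gamma_0|=o(1)$ and
$$\kappa=1+l\,\lambda_{\max}\Big(\sum_iv_iv_i^T\Big)=\gamma_0lL^2\{1+o(1)\}.$$
Then $\gamma=\max_i\|v_i\|^2$, and (A), (C) and the stated orders hold. By (\ref{hbar}), $h_1$ may be replaced by $B/\|B\|$ in the loss.

Put $\Omega=\gamma_0WW^T/q$. With probability tending to one, $\|z\|^2\le2n$ and $\|\Omega-\gamma_0I_n\|=o(1)$ in operator norm. In the next two steps, we condition on such $(z,W)$, and probabilities include the prior.

\medskip\noindent\emph{Step 2: Every estimator fails.}
Reveal the block centers $y_i=\varepsilon_iz/L+Wv_i$. Given these and $X$, the signs are independent, with means $\bar\varepsilon_i=\tanh(z^T\Omega^{-1}y_i/L)$. Given $\varepsilon_i$, the argument of $\tanh$ is $N(\varepsilon_i\sigma^2,\sigma^2)$, where $\sigma^2=z^T\Omega^{-1}z/L^2=o(1)$.

For a unit vector $\phi(X)$, we can write $\phi^TB/\|B\|=k^{-1/2}\sum_i\phi_i'\varepsilon_i$ with $\sum_i\phi_i'^2\le1$. Its mean square is at most
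$$k^{-1}\Big(1+\sum_i\E\bar\varepsilon_i^2\Big)\le k^{-1}+\sigma^2+\sigma^4=o(1).$$
Hence the Bayes risk tends to one.

\medskip\noindent\emph{Step 3: The oracle succeeds.}
The oracle knows the vectors $\tilde v_i=(\varepsilon_i/L,v_i^T)^T$. Let $\mathcal W$ be the set of $n\times(q+1)$ matrices with entries in $d^{-2}\mathbb Z\cap[-d,d]$. Then $\log|\mathcal W|=O(qL)=o(k)$. Fix a small $\eta>0$. For $W'\in\mathcal W$, say that a row $x$ \emph{matches} block $i$ if
$$\|x\|^2\ge(1-\eta)(1+\gamma_0)n\qquad\mbox{and}\qquad\|x-W'\tilde v_i\|^2\le(1+\eta)n.$$
The oracle chooses a $W'$ that maximizes the number of matched rows. It gives each matched row the sign of one block that it matches, gives the other rows zero, and outputs the span of this vector. This rule can be applied to the shuffled data.

With probability tending to one, no row with $s>kl$ satisfies the first inequality. If $W'$ is the rounding of $(z,W)$, each row in a block matches its own block with probability tending to one. The chosen $W'$ therefore matches $kl\{1-o_P(1)\}$ rows. It remains to show that, uniformly in $W'$, only $o_P(kl)$ rows match a block other than their own.

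A row in a block is distributed as an equal mixture of $N_n(\pm z/L,I_n+\Omega)$. Where the first inequality holds, its density is at most
$$\{2\pi(1+\gamma_0)\}^{-n/2}e^{-(1-\eta)n/2+o(n)}.$$
The ball in the second inequality has volume at most $\{2\pi e(1+\eta)\}^{n/2}$. Thus the probability of matching any fixed center is at most
$$(1+\gamma_0)^{-n/2}e^{\eta n+o(n)}\le d^{-\epsilon}/k$$
for some $\epsilon>0$, provided that $\eta$ is small. This is where the assumption on $n$ is used.

Fix $W'$ and $\tau\in(0,1)$. Independently, mark each block with probability $1/2$ and pick one of its rows uniformly. Let $Y$ count the marked blocks whose picked row matches an unmarked block. Given the marks, the picks and the parameters of the unmarked blocks, these rows are independent. Each is counted with probability at most $d^{-\epsilon}$. Hence
$$\PP(Y\ge\tau k/8)\le2^kd^{-\epsilon\tau k/8}.$$
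On the other hand, fix parameters and data for which more than $\tau kl$ rows in the blocks match a wrong block. The conditional mean of $Y$ is then at least $\tau k/4$. Since $Y\le k$, the conditional probability of $Y\ge\tau k/8$ is at least $\tau/8$. Therefore, the probability that more than $\tau kl$ such rows exist for some $W'$ is at most
$$|\mathcal W|(8/\tau)2^kd^{-\epsilon\tau k/8}\to0.$$
It follows that the prior mean of the risk of this oracle rule tends to zero.

Finally, let $\mathcal F_d$ consist of the models that have the properties in Step 1 and for which this risk is at most $\epsilon_d$, where $\epsilon_d\to0$ sufficiently slowly. Then $\sup_{\mathcal F_d}R_1\to0$, and the prior probability of $\mathcal F_d$ tends to one. Step 2 gives the second assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
By Theorem \ref{t2}, it suffices to compute $r_1$. Let $S$ be the support of $B$, and define $\pi$ as in the proof of Proposition \ref{p2}. By (\ref{hbar}), $\|h_1-|S|^{-1/2}1_S\|\to0$ after a choice of sign. Thus (\ref{pyth}) gives $r_1=1-\E\,\pi(x_{(s)})+o(1)$ for $s\in S$. Write $x_{(s)}=bz+\tau^{1/2}g$ with independent standard normal $z$ and $g$. Then
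$$\log\frac{\pi(x_{(s)})}{1-\pi(x_{(s)})}=\frac12\big(\|bz+\tau^{1/2}g\|^2-\|g\|^2-n\log\tau\big)-(1-\alpha)\log d+o(1).$$
After division by $\log d$, this converges in probability to $c(b^2+\tau-1-\log\tau)/2-(1-\alpha)$ in case (i). It converges in distribution to $c\chi_n^2/2-(1-\alpha)$ in case (ii). Both claims follow.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. \emph{Statist. Sinica} 28.
\item Birnbaum, A., Johnstone, I. M., Nadler, B. and Paul, D. (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. \emph{Ann. Statist.} 41.
\item Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. \emph{Ann. Statist.} 41.
\item Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280.
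\item Dai, O. E., Cullina, D. and Kiyavash, N. (2019). Database alignment with Gaussian features. \emph{Proc. AISTATS}.
\item Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81.
\item Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. \emph{IMS Lecture Notes Monogr. Ser.} 57.
\item Gu, J. and Koenker, R. (2017). Unobserved heterogeneity in income dynamics: an empirical Bayes perspective. \emph{J. Bus. Econom. Statist.} 35.
\item Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.
\item Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. \emph{Ann. Math. Statist.} 26.
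\item Hille, E., Szeg\H{o}, G. and Tamarkin, J. D. (1937). On some generalizations of a theorem of A. Markoff. \emph{Duke Math. J.} 3.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37.
\item Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.
\item Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.} 104.
\item Jung, S. and Marron, J. S. (2009). PCA consistency in high dimension, low sample size context. \emph{Ann. Statist.} 37.
\item Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27.
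\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.
\item Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.
\item Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. \emph{J. Combin. Theory Ser. A} 77.
\item Shen, D., Shen, H. and Marron, J. S. (2013). Consistency of sparse PCA in high dimension, low sample size contexts. \emph{J. Multivariate Anal.} 115.
\item Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.} 41.
\item Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21.
\item Yata, K. and Aoshima, M. (2022). Automatic sparse PCA for high-dimensional data. arXiv:2209.14891.
\item Zhong, X., Su, C. and Fan, Z. (2022). Empirical Bayes PCA in high dimensions. \emph{J. R. Stat. Soc. Ser. B} 84.
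\end{list}

\end{document}
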